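# MINGLE: Two-Server Shuffling and Aggregation in Near-Linear Time from One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the work done by the servers in two-server private aggregation. Distributed point functions let a client share a sparse vector using a short message and only symmetric cryptography. However, the servers expand every report to the full dimension, so summing $n$ reports in dimension $D$ costs about $nD$. The known ways to avoid this cost use public-key cryptography or an honest majority.

We present MINGLE: **M**ixing **I**n **N**ear-linear time from **G**enerators a**L**on**E**. From any one-way function, it lets two servers shuffle $n$ messages in time near-linear in $n$. Clients speak once, and security holds against one semi-honest server colluding with any number of malicious clients. As a consequence, the servers can compute additive shares of a sum of $n$ one-hot vectors, with no leakage, in time about $n+D^{1+\eta}$ for any constant $\eta>0$. The same method handles block-sparse vectors, and hence differentially private aggregation of Euclidean vectors.

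We also prove that the servers must interact to obtain such savings. In the random oracle model, servers that compute their shares from short reports without communicating must read $\Omega(D)$ oracle bits per client.

## 1 Introduction

In a two-server system such as Prio [CB17], each client splits its input between two servers, and the servers add up the shares. A client's privacy rests only on the two servers not colluding. In particular, it does not rest on the other clients, any number of whom may be controlled by a server.

Distributed point functions (DPFs) [GI14, BGI16] make the shares short when the inputs are sparse, using nothing more than a pseudorandom generator (PRG). They underlie systems for anonymous broadcast [CBM15] and heavy hitters [BBC+21]. PREAMBLE, by Asi, Feldman, Keller, Rothblum and Talwar [AFK+25], brings these savings to dense vectors. A client cuts its $D$ coordinates into $\Delta$ blocks of length $B$, secretly samples $k$ blocks, and shares the resulting *$k$-block-sparse* vector at a cost of roughly $kB$ field elements.

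The servers get no corresponding savings. To hide which blocks were sent, they expand each report to all $D$ coordinates. In the running example of [AFK+25], a 1MB report becomes 64MB of pseudorandom data, and one aggregate over $10^5$ clients needs more than 6TB of it. Cuckoo hashing lets the blocks of *one* client share an expansion, but every client still needs its own. For the same reason, anonymous broadcast of $n$ messages by DPFs takes quadratic time.

With oblivious transfer (OT), the servers could sort the reports inside a generic secure computation in near-linear time. One might hope to have the clients deal the OT correlations. But an OT between the servers that survives collusion with half of the clients gives an ordinary two-party OT: let each server simulate half of them. No black-box construction from one-way functions can do this [IR89]. This suggests that the cost $nD$ might be the price of using only symmetric cryptography.

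We show that this is so for servers that work in isolation, and false once they can talk to each other. Below, $\lambda$ is the seed length and $\tilde O$ hides polylogarithmic factors. Our contributions are as follows.

- **Shuffling from one-way functions.** Two servers can securely shuffle $n$ messages of length $\ell$ with $\tilde O(n(\ell+\lambda))$ work, in polylogarithmically many rounds (Theorem 4.2). Any number of clients may collude with a server. To our knowledge, no subquadratic protocol for this setting was known without public-key assumptions.
- **Aggregation without expanding each report.** The servers can compute shares of a sum of $n$ $k$-block-sparse vectors with work $\tilde O((nk+\Delta^{1+\eta})(B+\lambda))$, in place of $n\Delta B$ (Theorem 3.1). A client still uploads $kB$ group elements plus a term independent of $B$. Nothing is leaked, so the privacy accounting of [AFK+25] applies unchanged.
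- **A lower bound without interaction.** In the random oracle model, servers that do not communicate need $\Omega(D\log|\mathbb G|/\lambda)$ oracle calls per short report to aggregate over a group $\mathbb G$, however they pool their work (Theorem 5.1). Expanding each DPF separately is thus optimal in that class.

The constructions are asymptotic. We do not claim that they beat DPFs at the parameters quoted above.

### Overview of Techniques

A mix network [Cha81] shuffles many messages by repeatedly shuffling a few at a time. Two servers can shuffle two secret-shared messages if they are given suitable correlated randomness. The difficulty is to decide who supplies it. Whoever deals the randomness used on a message can read that message by colluding with a server, so only the owner can be trusted to deal it. Yet after one step, the servers no longer know whose message is where.

Our solution is to let the randomness *travel with the message*, in secret-shared form. Each packet carries a stack of layers. The top layer moves the rest of the packet into one of two slots and writes zero into the other. Packets with different owners are only ever added together. Done without cryptography, this would double the packet length with each layer. A PRG makes each layer cost $O(\lambda)$ symbols, whatever lies beneath it.

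An exchange of two packets is hidden only if the adversary owns neither. Each server therefore adds filler packets, so that the adversary never owns more than two thirds of them. A polylogarithmic number of random pairings then mixes the honest messages.

For aggregation, we would like to shuffle the blocks, open their indices, and add each shared value to the appropriate cell of a table. This would reveal how often each index occurs. We instead send each block to the points of a random low-degree curve through its index, and hide these points among uniformly random decoys. One linear map, applied once for the entire batch, recovers the sum.

For the lower bound, we repeatedly resample one of a client's two messages while keeping the other fixed, patching the oracle as necessary. Each such move shifts one server's output by a sparse vector. After $O(D)$ moves, the shift has $\Omega(D)$ bits of entropy, which the server can obtain only from the patched points. Different clients patch disjoint sets of points, so these costs add up.

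### Organization

We review further related work in Section 1.1 and give definitions in Section 2. Section 3 reduces aggregation to a mixing primitive, which Section 4 constructs. Section 5 states the lower bound, and Section 6 lists open questions. The remaining proofs are in the appendices.

### 1.1 Additional Related Work

Multi-point DPFs [BGH+25, AFK+25] amortize the expansion over many points known to a single key generator. We amortize over clients that do not trust each other. Poplar [BBC+21] avoids visiting the whole domain by following only popular prefixes, but still evaluates every report at every prefix it visits.

Near-linear work is known with public-key tools, both for shuffling [Cha81, CGP20] and for two-server private histograms [BGG+22]. It is also known with three servers of which two are honest [EB22]. If most clients are honest, client-dealt OTs can be merged by an OT combiner [HKN+05]. ELSA [RSWP23] has each client deal the randomness used on its own report, as we do, but there the report stays linked to the client.

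Several of our ingredients come from earlier work:

- Adding shares of mostly-zero slots is the idea of DC-nets [Cha88].
- Our splitting step uses the correction words of [BGI16]. Having the servers compute such a word by summing PRG outputs is due to Doerner and shelat [Ds17].
- Mixing by repeated small shuffles goes back to Rackoff and Simon [RS93]. We analyze it one packet at a time, following Hoang, Morris and Rogaway [HMR12].
- Hiding the points of a curve among random points was proposed for private information retrieval over anonymous channels [IKOS06]. Information-theoretic schemes in that model appear in [IKLM24].
- Our validity test is a form of triple sacrificing [DPSZ12], and our lower bound uses the heavy-query learners of [IR89, BM09].

**Very recent works.** Paras [MPS+26] gives DPF-based two-server histograms that tolerate a malicious server, a guarantee we do not address. Hoover, Persiano and Yeo [HPY26] prove black-box lower bounds for a different task, private information retrieval with preprocessing.

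## 2 Preliminaries

Let $\lambda$ be the security parameter. The number of clients and all input lengths are polynomial in $\lambda$. Let $\kappa\le\lambda$ be a statistical parameter with $\kappa=\omega(\log\lambda)$, for example $\kappa=\lceil\log^2\lambda\rceil$. The notation $\tilde O$ hides factors polynomial in $\kappa$, whose degree may depend on the constant $\eta$.

Write $D=\Delta B$ with $\Delta$ a power of two. A vector of $\Delta$ blocks of length $B$ is *$k$-block-sparse* if at most $k$ of its blocks are non-zero.

We work over fields $\mathbb F=\mathbb F_p$ with $p\le\kappa^{O(1)}$ an odd prime. We ignore the negligible error of converting between random bits, field elements and permutations. One-way functions give a length-doubling PRG [HILL99], and we count a call to it as $\lambda$ units of work. From it we obtain a PRG $G:\mathbb F^\lambda\to\mathbb F^\ell$ of cost $\tilde O(\lambda+\ell)$ for any required $\ell$.

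**Secret sharing.** The servers are Alice and Bob. A sharing $[x]$ consists of $x^A$, held by Alice, and $x^B$, held by Bob, with $x=x^A-x^B$. Thus the two shares of zero are equal. Affine functions with public coefficients are computed locally. To *open* $x$, the servers exchange shares, which tells each of them exactly $x$.

A client shares a vector by sending a random seed to Bob, who expands it with a PRG to get $x^B$, and sending $x+x^B$ to Alice. A server shares a vector by sending the other server a uniform share. *Public coins* are tossed after the clients have spoken, by adding fresh contributions from both servers (or composing them, in the case of permutations).

**Definition 2.1 (Secure protocol).** Each client sends one private message to each server, and these two messages determine its *effective input*. The servers then interact, and may reject clients. A polynomial-time adversary corrupts one server and any set of clients. The corrupted server follows the protocol. The corrupted clients send arbitrary messages, chosen after seeing what the honest clients sent to the corrupted server. We require:

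- *Correctness.* Except with negligible probability, all honest clients are accepted with their true inputs, every accepted effective input is legal, and the result is correct for the accepted inputs.
- *Privacy.* A polynomial-time simulator, given the permitted leakage, produces a view that is computationally indistinguishable from the adversary's.

In *shuffling*, the result is the multiset of inputs, and the leakage is the multiset of honest inputs. In *aggregation*, the result is a sharing of the sum, and there is no leakage.

The honest server's output is determined by the corrupted server's view and the correct result. Hence the two conditions also control the joint distribution of that view and that output.

## 3 Private aggregation via mixing

We use a protocol Mix, constructed in Section 4. Its input is a list of *packets*. A packet consists of a shared *payload*, made of a label and a value, and a shared *route key* generated by the packet's owner. Mix opens the labels in a random order and leaves each value, still shared, next to its label.

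**Theorem 3.1 (Aggregation).** Assume that one-way functions exist. Fix a constant $\eta>0$ and let $2\le M_0\le2^\kappa$. There is a modulus $M$ with $M_0\le M\le M_0\kappa^{O(1)}$ and a secure aggregation protocol for $k$-block-sparse vectors in $\mathbb Z_M^D$ with the following costs. Each client does $\tilde O(k(B+\lambda))$ work and uploads $kB\log_2M+\tilde O(k\lambda)$ bits. The servers use $O(\kappa)$ rounds, and their total work, including communication, is
$$\tilde O\big((nk+\Delta^{1+\eta})(B+\lambda)\big).$$

Let $C=\lceil2/\eta\rceil$, let $h$ be the power of two in $[\kappa^{2C},2\kappa^{2C})$, and let $m\ge1$ be minimal with $h^m\ge\Delta$. For large $\lambda$ we have $m\le\kappa$, and the interval $(\kappa^2h,2\kappa^2h]$ contains more than $\kappa$ primes. Multiply distinct primes from this interval until the product reaches $M_0$, and call the product $M$. Every prime $p\mid M$ satisfies $p\le h^{1+2/C}$, and so
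$$\kappa m(h-1)\le p-2,\qquad p^m\le(h\Delta)^{1+\eta}.\tag{1}$$

Identify a block index $j$ with its vector of base-$h$ digits $x_j\in\{0,\dots,h-1\}^m\subset\mathbb F_p^m$. This vector is a linear function of the bits of $j$. Let $L_j$ be the polynomial of degree less than $h$ in each variable that is $1$ at $x_j$ and $0$ on the rest of the grid $\{0,\dots,h-1\}^m$.

> **Aggregate**
>
> **Client.** Write the input as exactly $k$ pairs $(j,v)$ of an index and a block, padding with zero blocks. For each pair and each prime $p\mid M$, share over $\mathbb F_p$ the bits of $j$, the block $v\bmod p$, uniform vectors $y_1,\dots,y_\kappa\in\mathbb F_p^m$, and $p-1$ fresh route keys. Attach the proof of validity from Appendix C.
>
> **Servers.** Reject the clients whose proofs fail. For each prime $p\mid M$, in parallel:
>
> 1. For each non-zero $\tau\in\mathbb F_p$, run one instance of Mix. Each accepted pair $(j,v)$ contributes a packet with its $\tau$-th key, value $v$, and label
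> $$r(\tau)=x_j+y_1\tau+\dots+y_\kappa\tau^\kappa.$$
> Each server also shares $K=p^{m+1}$ *decoy* packets, with fresh keys, uniform labels and value zero.
> 2. For $r\in\mathbb F_p^m$, let $[T(r)]$ be the sum of the values that came out with label $r$, over all $\tau$.
> 3. For every index $j$, output $[W_j]=-\sum_rL_j(r)\,[T(r)]$.
>
> Combine the outputs by the Chinese remainder theorem.

Privacy rests on the following lemma.

**Lemma 3.2 (Decoys).** Let $\mathcal X$ be a set of size $R$. Let $r_1,\dots,r_q\in\mathcal X$ be random, with any $\kappa$ of them independent and uniform. Place each $r_\tau$ in its own multiset together with $K\ge qR$ independent uniform elements. The resulting $q$ multisets are within statistical distance $((\kappa+1)!)^{-1/2}$ of $q$ independent multisets of $K+1$ uniform elements.

*Proof.* List each multiset in random order, and let $N_\tau(x)$ be the multiplicity of $x$ in list $\tau$. The likelihood ratio with respect to uniform lists is
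$$\mathcal L=\mathbb E_r\prod_\tau\frac{R\,N_\tau(r_\tau)}{K+1}.$$
For a uniform list,
$$\frac{R^2}{(K+1)^2}\,\mathbb E[N_\tau(x)N_\tau(x')]=1+\frac{R\cdot\mathbf 1[x=x']-1}{K+1}.$$
Taking $r'$ to be an independent copy of $r$, we get
$$\mathbb E[\mathcal L^2]=\sum_{S\subseteq\{1,\dots,q\}}(K+1)^{-|S|}\;\mathbb E_{r,r'}\prod_{\tau\in S}\big(R\cdot\mathbf 1[r_\tau=r'_\tau]-1\big).$$
The terms with $1\le|S|\le\kappa$ vanish by independence. Each factor has absolute value at most $R$, so
$$\mathbb E[\mathcal L^2]-1\le\sum_{s>\kappa}\binom qs\Big(\frac R{K+1}\Big)^s\le\sum_{s>\kappa}\frac1{s!}\le\frac2{(\kappa+1)!}.$$
The statistical distance is at most $\frac12\sqrt{\mathbb E[\mathcal L^2]-1}$. ∎

We complete the proof of Theorem 3.1 in Appendix A.

**Adding differential privacy.** Let each server add its own noise to its share before the sum is opened. Beyond what it can simulate, the adversary sees only the honest clients' sum plus the other server's noise. Any central mechanism of this form therefore carries over, with computational privacy and twice the noise variance.

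For histograms, take $k=B=1$ and discrete Laplace noise. The variance is $O(1/\varepsilon^2)$ per bucket, the upload is $\tilde O(\lambda)$ bits, and the servers do $\tilde O(\lambda(n+D^{1+\eta}))$ work.

For Euclidean vectors, we use the following consequence of [AFK+25, Theorems 3.1 and 3.2]. Suppose that each block has norm $O(\Delta^{-1/2})$, that $\varepsilon\le1$, and that $\sigma$ is a large enough multiple of $\sqrt{\log(1/\delta)}/\varepsilon$. Let each client report one random block, rescaled, from each of $k$ equal groups, where $k$ is at least a large constant times
$$\max\Big\{\frac n{B\sigma^2},\ \frac{\sqrt{\Delta\log(\Delta/\delta)}}\sigma,\ \frac{\log^2(\Delta/\delta)}{\sigma^2}\Big\}.$$
Then the sum plus $\mathcal N(0,\sigma^2I)$ is $(\varepsilon,\delta)$-differentially private and has expected squared error $O(\sigma^2D)$.

After the usual quantization, Theorem 3.1 can replace the DPFs in this mechanism. If $B\ge\lambda$ and $nk\ge\Delta^{1+\eta}$, the work is $\tilde O(nkB)$, which is within polylogarithmic factors of reading the reports. As another example, take $B=1$, constant $\varepsilon$, $\log(1/\delta)\le\kappa$, and $n\le D\le n^{2/(1+\eta)}$. Then the work is $\tilde O(\lambda n^2)$, whereas $nD$ can be nearly $n^3$.

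## 4 Mix Construction: Main Ideas

A *layer* is a triple $(b,s_0,s_1)\in\mathbb F\times\mathbb F^\lambda\times\mathbb F^\lambda$. It is *valid* if $b\in\{0,1\}$ and $s_{1-b}=0$. It is *fresh* if, in addition, $b$ and $s_b$ are independent and uniform. A route key is a list of $\kappa$ layers, and a fresh key consists of independent fresh layers.

The basic step consumes the top layer of a packet. It moves the remainder $P$, which includes all the lower layers, into slot $b$.

> **Split.** Input: $[b],[s_0],[s_1],[P]$.
>
> 1. For $a\in\{0,1\}$, each server applies $G$ to its share of $s_a$, with output length $|P|$. This defines a sharing $[R_a]$.
> 2. Open $w=P-R_0-R_1$.
> 3. Output $[Y_0]=[R_0]+[1-b]\,w$ and $[Y_1]=[R_1]+[b]\,w$.

For a valid layer, the two shares of $s_{1-b}$ are equal, so $R_{1-b}=0$. It follows that $Y_b=P$ and $Y_{1-b}=0$. Note that Split needs only the shared *values* of the layer to be valid. It does not matter what the individual shares are. This is why a layer can still be used after it has been moved.

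Two packets may choose the same slot. Opening the sum of their bits detects this, and the servers then redirect the second packet. When the sum is $1$, it does not reveal which packet went where.

> **Mix.** Input: $n$ packets.
>
> 1. Attach a shared flag $1$ to each payload. Each server shares $n$ *filler* packets, each with flag $0$, zero payload and a fresh key. Alice adds one more if $n$ is odd. Let $N\le3n+1$ be the total number of packets.
> 2. Repeat $\kappa$ times. Reorder the $N$ slots by a public uniform permutation, and pair up consecutive slots. In each pair, with top bits $b$ and $b'$:
>    - Run Split on both packets, obtaining $([Y_0],[Y_1])$ and $([Y'_0],[Y'_1])$.
>    - Open $\beta=b+b'$. If $\beta\ne1$, exchange $[Y'_0]$ and $[Y'_1]$.
>    - Write $[Y_0+Y'_0]$ and $[Y_1+Y'_1]$ into the two slots.
> 3. Open the flags and labels, and discard the fillers.

Call a packet *protected* if its key was generated by an honest client or by the honest server.

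**Theorem 4.1 (Mix).** On $n$ packets with valid keys and payloads in $\mathbb F^\ell$, Mix outputs a permutation of the payloads. It takes $O(\kappa)$ rounds and $O(n\kappa(\ell+\kappa\lambda))$ field operations and pseudorandom symbols.

Let $X$ be an efficiently samplable random variable that includes the corrupted server's earlier view, all payloads, and the unprotected keys. Suppose that the protected keys are fresh and independent of $X$ and of each other. Then the corrupted server's view of Mix can be simulated from its earlier view, the contents of the unprotected packets, and the multiset of protected labels. The simulation is computationally indistinguishable from the real view, even given $X$.

The proof is in Appendix B.

**Theorem 4.2 (Shuffling).** Assume that one-way functions exist. There is a secure shuffling protocol for messages in $\mathbb F_3^\ell$ in which each client uploads $\ell+O(\kappa\lambda)$ symbols, and the servers use $O(\kappa)$ rounds and $\tilde O(n(\ell+\lambda))$ work.

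*Proof.* Each client shares its message as a label, together with a fresh key and a proof that the key is valid. The servers run Mix on the accepted packets. By Lemma C.1, all accepted keys are valid except with negligible probability, and the view before Mix can be replaced by one that is independent of the honest messages and keys. Theorem 4.1 then gives correctness, privacy and the cost. ∎

## 5 A lower bound for non-interacting servers

Let $H$ be a uniformly random function from a finite domain to $\{0,1\}^\lambda$, and let $\mathbb G$ be a finite abelian group. We consider inputs $v\,e_j\in\mathbb G^D$ with at most one non-zero coordinate. These are 1-block-sparse for every block length.

In a *silent* scheme, each client makes polynomially many queries to $H$ and sends one message to each server. Each server then computes its share of the sum from all $n$ of its messages, using at most $Q\ge1$ queries, where $Q$ is polynomial in $\lambda$. The servers may share random coins, but do not communicate. The error probability must be negligible. Each single message must hide its client's input, up to negligible advantage, from every distinguisher that makes polynomially many queries. Only queries are counted, and running time is unrestricted for all parties and distinguishers.

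**Theorem 5.1.** In any silent scheme whose messages to Alice have $c$ bits, for all large enough $\lambda$,
$$c+\frac{2Q}n\,(\lambda+\log_2Q)\ \ge\ \frac D2\log_2|\mathbb G|-3.$$

The proof is in Appendix D. For short messages, the theorem gives $Q=\Omega(nD\log|\mathbb G|/\lambda)$, which is the cost of expanding $n$ DPF keys separately [BGI16].

Our protocols and their security reductions use the PRG as a black box, so they also work in the random oracle model. For $D=n$ and $k=B=1$, interaction between the servers therefore reduces the number of oracle calls from $\Omega(n^2/\lambda)$ to $\tilde O(n^{1+\eta})$.

## 6 Conclusions

We have shown that one-way functions suffice for two servers to shuffle in near-linear time, and to aggregate sparse vectors without expanding each report, with no assumption on how many clients are honest. For black-box constructions, interaction between the servers is necessary for the savings in aggregation.

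Several questions remain. Our servers are semi-honest, and a malicious server could trace a packet through Mix by tampering with its shares. It would be useful to prevent this while keeping the use of the PRG black-box. We do not know whether $\Delta^{1+\eta}$ can be replaced by $\Delta$, or how the best work depends on the number of rounds. Finally, the polylogarithmic factors in Theorem 3.1 are large, and the servers communicate about as much as they compute. Reducing both would be the first step towards a practical protocol.

## A Proof of Theorem 3.1

**Correctness.** By Lemma C.1, except with negligible probability, all accepted keys are valid, and each accepted pair has a well-formed index that is the same for every prime. So each accepted effective input, namely the sum of the client's $k$ blocks placed at their indices, is $k$-block-sparse over $\mathbb Z_M$.

Fix a prime $p$ and an accepted pair $(j,v)$. By Theorem 4.1, this pair adds $v$ to $T(r(\tau))$ for each $\tau\ne0$. Its contribution to $W_{j'}$ is therefore $-v\sum_{\tau\ne0}f(\tau)$, where $f(\tau)=L_{j'}(r(\tau))$. By (1), $f$ has degree at most $p-2$, and such a polynomial sums to zero over $\mathbb F_p$. The contribution is thus
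$$v\,f(0)=v\,L_{j'}(x_j)=v\cdot\mathbf 1[j'=j].$$
This holds for every choice of $y_1,\dots,y_\kappa$. Decoys contribute zero.

**Security.** Use Lemma C.1 to replace the view up to the end of validation by one that is independent of everything the honest clients shared. The corrupted server's shares of the other server's decoys are uniform, and so are independent of those decoys.

The instances of Mix use independent protected keys, and no instance depends on the messages of another. We may therefore apply Theorem 4.1 to one instance at a time, including the others in $X$. The unprotected packets are determined by the adversary's own messages and coins. After these replacements, the view depends on the honest inputs only through the multisets of protected labels, one for each $p$ and $\tau$.

Each such multiset consists of $K$ uniform decoy labels and one point $r(\tau)$ from each honest pair. For one honest pair and one prime, any $\kappa$ of the points $r(\tau)$, $\tau\ne0$, are independent and uniform, since the corresponding Vandermonde matrix is invertible. Apply Lemma 3.2 with $q=p-1$ and $R=p^m$ to replace all these points by independent uniform ones. Doing so for every pair and prime changes the distribution by at most $nk\kappa\,((\kappa+1)!)^{-1/2}$, which is negligible. The resulting experiment does not use the honest inputs, and is our simulator.

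**Cost.** There are $\tilde O(1)$ parallel instances of Mix. Each has at most $nk+2p^{m+1}$ input packets with payloads of length $m+B$, so (1) and Theorem 4.1 give the stated work. The map $T\mapsto W$ is, up to sign and unused rows, the $m$-fold tensor power of an $h\times p$ matrix. Applying it one variable at a time takes $O(mhp^mB)$ operations.

A client's blocks are shared once, as $kB$ elements of $\mathbb Z_M$. Its indices, curves, keys and proofs take $\tilde O(k\lambda)$ bits, and everything it sends is computed with $\tilde O(k(B+\lambda))$ work. ∎

## B Mix Construction Details

We prove Theorem 4.1.

**Correctness and cost.** In a pair, the first packet goes to slot $b$. If $\beta=1$, the second goes to slot $b'=1-b$. Otherwise $b'=b$, and the exchange sends it to slot $1-b$. So each slot receives exactly one packet, with its top layer removed. Each of the $\kappa$ rounds handles $N$ packets of length $O(\ell+\kappa\lambda)$.

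**Security.** Suppose that Bob is corrupted; the other case is symmetric. His view is determined by his initial shares and coins, the public coins, and the opened values. We can therefore describe the execution using only the contents of the packets and Bob's shares. In this description, Split opens
$$w=P-G(s_b^B+s_b)+G(s_b^B).\tag{2}$$

Replace the words $w$ of the protected packets by uniform vectors, one at a time, in order of rounds. Consider one such word. Its seed $s_b$ enters the experiment only through this word and through the earlier words of the same packet, where it was part of $P$. Those earlier words have already been replaced. Hence $s_b^B+s_b$ is uniform and independent of everything generated so far, and it is used only as the argument of $G$ in (2). By the security of $G$, we may replace $G(s_b^B+s_b)$ by a uniform vector, which makes $w$ uniform.

Call the list of all public permutations and all sums $\beta$ the *trace*. If a pair contains a packet whose bit is known, then $\beta$ determines both bits. So the trace and the unprotected keys determine the path of every unprotected packet, and hence the set of slots that hold protected packets. The words of unprotected packets can be computed from (2).

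The simulator can now generate everything before Step 3 exactly as in the last hybrid, by drawing the protected bits itself. In Step 3, it assigns the protected labels to distinct, uniformly random protected slots, and declares the other protected slots to be fillers. This needs only the multiset of labels. The following lemma shows that the error is negligible.

**Lemma B.1.** Fix the unprotected keys. Jointly with the trace, the final positions of the protected input packets are within statistical distance $n\sqrt N\,(11/12)^{\kappa/2}$ of a uniformly random injection into the final protected slots.

*Proof.* Number the protected input packets $1,\dots,g$, where $g\le n$, and fix $i\le g$. Reveal all bits of packets $1,\dots,i-1$. Call the remaining protected packets *hidden*, and let $u$ be their number. They include packet $i$ and the honest server's fillers, so $u\ge n+1>N/3$. The trace and the known bits determine which slots hold hidden packets.

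Let $\mu_t$ be the conditional distribution of the slot of packet $i$ after $t$ rounds, given the known bits and the trace so far. Put
$$\Phi_t=\sum_{a\text{ hidden}}\big(\mu_t(a)-1/u\big)^2,$$
so that $\Phi_0\le1$.

In the next round, the top bits in the hidden slots are independent and uniform, regardless of which hidden packet is in which slot. The new part of the trace therefore says nothing about where packet $i$ was. Given the new trace, the movement in each pair is determined, unless both packets are hidden and $\beta=1$. In that case they are exchanged with probability $1/2$. So $\mu_{t+1}$ is obtained from $\mu_t$ by relabeling slots and averaging over these special pairs.

Averaging over slots $a$ and $a'$ lowers $\Phi$ by $(\mu_t(a)-\mu_t(a'))^2/2$. Any two hidden slots form a special pair with probability $1/(2(N-1))$. Since $\sum_{a<a'}(\mu_t(a)-\mu_t(a'))^2=u\Phi_t$,
$$\mathbb E[\Phi_{t+1}]=\Big(1-\frac u{4(N-1)}\Big)\mathbb E[\Phi_t]\le\frac{11}{12}\,\mathbb E[\Phi_t].$$

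By Cauchy–Schwarz, the expected distance of $\mu_\kappa$ from the uniform distribution on the hidden slots is at most $\sqrt N(11/12)^{\kappa/2}$. The set of hidden slots is determined by the trace and the final positions of packets $1,\dots,i-1$. By convexity, the same bound holds when we condition only on these. Summing over $i$ proves the lemma. ∎

The lemma holds for every fixed value of $X$, which completes the proof of Theorem 4.1. ∎

## C Proofs of Validity

**Lemma C.1.** A client can prove that its layers are valid, and that its index bits are bits that agree across all the fields in use. The proof has $O(\kappa)$ symbols per layer and $\tilde O(1)$ symbols per index bit. It is checked in $O(1)$ rounds, with $O(\kappa\lambda)$ operations per layer and $\tilde O(1)$ per index bit. Honest clients are always accepted, and a false claim is accepted with negligible probability.

The adversary's view up to the end of validation can be simulated without the honest clients' inputs, curves or keys. The simulation is computationally indistinguishable from the real view even given these values.

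*Proof.* We use two tests.

*Product test.* To prove $z=by$ for a shared scalar $b$ and shared vectors $y,z$, the client also shares a uniform $y'\in\mathbb F^\kappa$ and $z'=by'$. The servers toss a public uniform matrix $\Gamma$ with $\kappa$ rows and open $o=\Gamma y+y'$. They then open
$$\Gamma z+z'-b\,o=\Gamma(z-by)+(z'-by'),$$
and accept if it is zero. If $z\ne by$, this vector is uniform, so the test passes with probability $p^{-\kappa}$. For an honest client, the opened values are an independent uniform vector and zero.

Taking $y=z=b$ tests that $b$ is a bit. Taking $y=(b,s_0+s_1)$ and $z=(b,s_1)$ tests that a layer is valid.

*Agreement test.* To prove that a bit $b$ is the same in all the fields, the client picks a uniform bit $a$ and shares $a$ and $ab$ in every field. Product tests certify that $a$ is a bit and that the product is correct. According to a public coin, the servers open either $a$ or $a+b-2ab$ in all the fields, and check that the results agree.

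If $b$ differs between two fields, then either $a$ or $a\oplus b$ differs between them. So $\kappa$ independent repetitions miss the discrepancy with probability at most $2^{-\kappa}$. For an honest client, each repetition opens one independent uniform bit.

Soundness follows by a union bound over all the tests. For the simulation, note that an honest client sends Bob only a random seed. Its message to Alice is masked by a PRG output, and can be replaced by a uniform string. After that replacement, the corrupted server's shares are independent of the honest clients' values. The values opened for honest clients have the distributions described above. Those opened for corrupted clients can be computed from the messages these clients sent. ∎

## D Proof of Theorem 5.1

Give each client an independent uniform pair $(j,v)$ as its input. Fix the servers' coins so that the error probability remains negligible. Let $z\ge\lambda$ be a polynomial upper bound on $n$, $D$, $Q$, and the number of queries made by a client. Set $\theta=z^{-3}$ and $\theta_0=z^{-14}$. For a table $\Theta$ of query–answer pairs and an oracle $F$, write $\Theta\triangleright F$ for $F$ overwritten by $\Theta$.

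**Learning heavy queries.** Let $\mathcal Q$ be a random set of oracle points. A *learner* with threshold $\theta$ receives a hint. While some unqueried point lies in $\mathcal Q$ with probability at least $\theta$, given the hint and the answers so far, it queries the first such point. For every point $y$, summing over the time at which $y$ is queried gives
$$\Pr[\text{the learner queries }y]\le\Pr[y\in\mathcal Q]/\theta.\tag{3}$$

First run a learner with no hint and threshold $\theta_0$, taking $\mathcal Q$ to be the set of all the clients' queries. Call its result $E_0$. We carry out the construction below conditionally on $E_0$, treating its answers as constants and ignoring queries to its points. The rest of the oracle is uniform, and a client queries any remaining point with probability less than $\theta_0$. Bounds that use correctness or privacy are averaged over $E_0$.

**A walk for one client.** A *run* $\omega$ consists of a client's input, its coins and its table of queries. It determines both messages. A real pair $(\omega,H)$ is distributed as $(\omega,\omega\triangleright F)$, with $F$ an independent uniform oracle. A *step* from $(\omega,H)$ keeps one of the two messages and proceeds as follows.

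1. Run the learner for this client's queries, with threshold $\theta$ and the kept message as its hint. Let $E$ consist of the hint and the learned table.
2. Obtain $H^\circ$ from $H$ by redrawing the answers at the points of $\omega$ that are not in $E$.
3. Draw a new run $\omega'$ from the conditional distribution of a run given $E$, and set $H'=\omega'\triangleright H^\circ$.

Given $(\omega,E)$, the oracle $H$ is uniform outside these two tables. So, given $E$, the variables $\omega,\omega',H^\circ$ are independent, and the two runs have the same distribution. Since $H=\omega\triangleright H^\circ$, the pair $(\omega',H')$ is distributed exactly as $(\omega,H)$.

Starting from a real pair, take $S=4D$ steps to get $(\omega_s,H_s)$ for $s=0,\dots,S$. Odd steps keep Alice's message, and even steps keep Bob's. The walk has two further properties.

(a) *An algorithm that makes $Q$ queries, given the kept message and independent side information, has the same output before and after a step, except with probability $2Q\theta$.* To see this, run it on $H^\circ$. Given $E$, its queries are independent of $\omega$ and $\omega'$. Each query outside $E$ lies in a given one of these runs with probability less than $\theta$. If there is no such query, the executions on $H$, $H^\circ$ and $H'$ coincide.

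(b) *The inputs of $\omega_1,\dots,\omega_S$ are within distance $O(1/z)$ of independent uniform inputs, jointly with $(E_0,\omega_0,H_0)$.* By (3), finding $E_0$ and $E$ takes $O(z^{16})$ queries in expectation, and so at most $z^{18}$ queries except with probability $O(z^{-2})$. Privacy then implies that the conditional distribution of the input given $(E_0,E)$ is at expected distance $O(z^{-2})$ from uniform. Given the past, each new input is drawn from that distribution. Now sum over the $S$ steps.

**Combining the clients.** Run an independent walk for each client, each with its own oracle. Let $Z_i$ be the set of all points in the runs and learned tables of client $i$. By (3),
$$\Pr[y\in Z_i]\le9D\theta_0/\theta,\qquad \mathbb E|Z_i|\le9Dz/\theta.$$
Hence the sets $Z_1,\dots,Z_n$ are disjoint except with probability
$$\nu\le81n^2D^2z\,\theta_0/\theta^2=O(z^{-3}).$$

Let $\Theta_{i,s}$ be the restriction to $Z_i$ of client $i$'s oracle at time $s$. The *record* of client $i$ consists of its runs, its learned tables and these restrictions. Outside $Z_i$, its oracle is never read or changed, and so is uniform given the record. We may therefore use a single independent uniform $F$ and take client $i$'s oracle at time $s$ to be $\Theta_{i,s}\triangleright F$. This does not alter the distribution of any one walk.

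A *configuration* is a choice of times $s_1,\dots,s_n$. In it, the servers receive the messages of the runs $\omega_{i,s_i}$ and use the oracle
$$\Theta_{1,s_1}\triangleright\cdots\triangleright\Theta_{n,s_n}\triangleright F.$$
When the $Z_i$ are disjoint, the order of the tables does not matter.

Every fixed configuration is within distance $(n+1)\nu$ of a real execution. Indeed, since steps preserve the distribution, the innermost $\Theta_{i,s_i}\triangleright F$ can be replaced by $\omega_{i,s_i}\triangleright F$ without changing the joint distribution of the runs and the oracle. Moving that table to the outermost position costs at most $\nu$. After $n$ such replacements, we have independent runs written over a uniform oracle. By lazy sampling, this coincides with a real execution unless two runs share a point, which costs at most another $\nu$.

Fix a client $i$, and put all the other clients at time $S$. Let $a_s$ be Alice's output when client $i$ is at time $s$, and let $u_s\in\mathbb G^D$ be its input vector at that time. Each of these configurations is correct except with probability $O(z^{-2})$. Apply (a), with the table of client $i$ innermost and the other records as side information. Except with probability $O(z^{-2})$ per step, odd steps leave Alice's output unchanged and even steps leave Bob's unchanged. An even step therefore changes Alice's output by $u_s-u_{s-1}$. With probability $1-O(1/z)$,
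$$a_S-a_0=U,\qquad\text{where }U=\sum_{s=1}^S(-1)^su_s.\tag{4}$$

**Compression.** The configuration $(S,\dots,S)$ is the same for every $i$, and Alice makes at most $Q$ queries in it. So for some $i$, the expected number of these queries in $Z_i$, counted only when the sets are disjoint, is at most $Q/n$. Fix this $i$. With probability at least $1/2-o(1)$, the sets are disjoint, (4) holds, and at most $2Q/n$ of these queries fall in $Z_i$.

Let $\Sigma$ consist of $E_0$, the other clients' records, and client $i$'s initial run and initial oracle $\Theta_{i,0}\triangleright F$. On the event above, $\Sigma$ determines $a_0$. To compute $a_S$, it suffices to know in addition client $i$'s final message to Alice, and the position and answer of each of Alice's queries that falls in $Z_i$. Hence, with probability at least $1/2-o(1)$, the vector $U$ belongs to a list that is determined by $\Sigma$ and has size at most
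$$2^{c+1}(Q\,2^\lambda)^{2Q/n}.$$

By (b), at a further cost of $o(1)$, we may take the $4D$ inputs that define $U$ to be independent, uniform and independent of $\Sigma$. Their positions miss at most $De^{-4}$ coordinates in expectation. They therefore cover at least $D/2$ coordinates except with probability $2e^{-4}$. Given such positions, $U$ is uniform on a set of size at least $|\mathbb G|^{D/2}$. For large $\lambda$ we conclude that
$$2^{c+1}(Q\,2^\lambda)^{2Q/n}\,|\mathbb G|^{-D/2}\ \ge\ \tfrac12-2e^{-4}-o(1)\ \ge\ \tfrac14.$$
Taking logarithms gives the theorem. ∎
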